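\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Breg}{\mathrm{D}_\Gamma}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Dykstra's Algorithm\\ with Bregman Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof that Dykstra's algorithm minimizes the sum of a
Bregman divergence and two proper lower-semicontinuous convex functions, under
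the usual qualification condition. This is the convergence theorem behind
Peyr\'e's scheme for entropic Wasserstein gradient flows. Each iteration
produces an affine minorant of one of the two functions. These minorants are
trapped between a fixed concave function and a fixed convex one, which gives
compactness, and strict convexity then identifies the limit of the iterates.
The proof uses no duality theorem, no convergence theorem for block coordinate
descent, and no estimate on the length of the steps. It applies to every
Legendre function when the two convex functions are coercive, and to arbitrary
convex functions when the Legendre function is co-finite, as the entropy is.
\end{abstract}

\section{Introduction}

\subsection{Dykstra's Algorithm in Optimal Transport}

After entropic regularization, an implicit time step of a Wasserstein gradient
flow becomes a minimization over couplings. The objective is a Kullback--Leibler
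divergence plus one convex function of each marginal. Peyr\'e~\cite{Peyre15}
solves this problem with a Bregman version of Dykstra's algorithm, which reduces
to diagonal scalings of a fixed kernel. The same iterations were later applied
to unbalanced transport~\cite{CPSV}. The main theorem of~\cite{Peyre15}
(Proposition~1, in Section~3.2) asserts their convergence for a general Bregman
divergence and two general convex functions. That theorem is the subject of
this note.

\subsection{Previous Works}
\label{sec-previous}

\paragraph{Proofs by estimates on the steps.}
For Euclidean projections, convergence is due to Dykstra~\cite{Dykstra} and to
Boyle and Dykstra~\cite{BoyleDykstra}. In the Boyle--Dykstra proof one shows
that the steps are square-summable, bounds the correction terms by the length of
the trajectory, and selects a subsequence along which the products of steps and
corrections vanish. A last argument passes to the whole sequence. Gaffke and
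Mathar~\cite{GaffkeMathar} recast this proof using duality, and Pang~\cite{Pang}
extends it from sets to functions; see~\cite{BauschkeCombettes} for the earlier
case of two functions. For Bregman projections, Censor and
Reich~\cite{CensorReich} treat half-spaces. Bauschke and
Lewis~\cite{BauschkeLewis} treat closed convex sets by the Boyle--Dykstra method,
for a co-finite Legendre function with positive definite Hessian. Quantitative
results are given in~\cite{PintoPischke} and, for affine constraints,
in~\cite{Peyre26}.

\paragraph{Proofs by dual block ascent.}
Dykstra's algorithm is a block coordinate ascent on the dual
problem~\cite{Han88,GaffkeMathar}. Han~\cite{Han89} and Tseng~\cite{Tseng93} use
this to obtain convergence for convex functions under qualification conditions.
Tseng's framework allows a non-quadratic co-finite term (see~\cite{BauschkeLewis}
for the link with Bregman projections), and is the closest earlier result.

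The proof in~\cite{Peyre15}, credited there to a suggestion of Chambolle and
Fadili, also goes through the dual. It quotes~\cite{Ciarlet} for the convergence
of the dual iterates, and this step contains the whole difficulty. The classical
theorem on relaxation concerns strongly convex objectives, whereas the dual
objective here can be constant along lines. This already happens when the two
functions prescribe the two marginals of a coupling. Theorems on the cluster
points of block descent, such as those of~\cite{Tseng01}, likewise have to be
combined with an argument that produces cluster points.

\paragraph{Affine models.}
Bregman, Censor and Reich~\cite{BCR} interpret the algorithm through supporting
half-spaces. For functions, with a quadratic proximal term, the corresponding
idea is the alternating linearization of Kiwiel, Rosa and
Ruszczy\'nski~\cite{KRR}. We adopt this point of view. The increasing values
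$\mu_\ell$ below are the usual dual values, written in these terms. Two other
ingredients are also known. Bounding multipliers by means of a relative interior
point is standard in the dual approach. Passing to the limit in two consecutive
steps is the usual way to analyze two-block descent~\cite{GrippoSciandrone}.

\subsection{Contributions}

The contribution is the proof in Section~\ref{sec-proof}. Everything in it is
read off one identity,~\eqref{eq-key}. This identity bounds the affine minorants
from both sides, so that they have convergent subsequences on the span of the
two domains, even if the dual solution set is unbounded. Taking limits of the
minorants themselves removes the products of steps and corrections that have to
be estimated in the Boyle--Dykstra method. The only result quoted is the
first-order optimality condition, and the existence of a solution is obtained
along the way. Section~\ref{sec-jko} deduces the convergence of the scheme for
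gradient flows.

\subsection{Notations}

We work in $\RR^Q$ with its Euclidean norm. We write $\dom$, $\inter$, $\ri$ and
$\partial$ for the domain, interior, relative interior and subdifferential, and
$\Gamma^*$ for the convex conjugate of $\Gamma$. The function $\iota_C$ equals
$0$ on $C$ and $+\infty$ elsewhere, and $\ones=(1,\dots,1)^T$. A pair
$(\phi_1,\phi_2)$ is extended periodically by $\phi_{\ell+2}=\phi_\ell$.

\section{Bregman Proximal Splitting}

\subsection{Setting}
\label{sec-setting}

\paragraph{Divergence and minimization problem.}
As in~\cite{BauschkeLewis,Peyre15}, $\Gamma$ is a Legendre function with domain
$\Dd\subset\RR^Q$. This means that $\Gamma$ is proper, lower-semicontinuous and
convex, that it is differentiable and strictly convex on
$\inter\Dd\neq\emptyset$, and that $\norm{\nabla\Gamma}$ tends to $+\infty$ at
each boundary point of $\Dd$. The gradient $\nabla\Gamma$ is then a bijection
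from $\inter\Dd$ onto $\inter\dom\Gamma^*$, with inverse $\nabla\Gamma^*$. For
$\xi\in\inter\Dd$, let
\[
  \Breg(\pi|\xi)=\Gamma(\pi)-\Gamma(\xi)-\dotp{\nabla\Gamma(\xi)}{\pi-\xi}.
\]
Fix $\xi\in\inter\Dd$ and two proper lower-semicontinuous convex
functions\footnote{A function given only on $\Dd$ is extended by $+\infty$ and
replaced by its lower-semicontinuous hull. This changes neither its values on
$\Dd$ nor the relative interior of its domain.}
$\phi_1,\phi_2$ on $\RR^Q$. The problem is to minimize
\[
  F=h+\phi_1+\phi_2,\qquad\text{where}\quad h=\Breg(\cdot|\xi),
\]
under the qualification condition
\begin{equation}\label{eq-qualif}
  \ri\dom\phi_1\cap\ri\dom\phi_2\cap\inter\Dd\neq\emptyset .
\end{equation}

\paragraph{Optimality condition.}
If $\psi$ is proper and convex, and $\ri\dom\psi$ meets $\inter\Dd$, then
\begin{equation}\label{eq-fermat}
  \pi\text{ minimizes }h+\psi
  \quad\Longrightarrow\quad
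  \pi\in\inter\Dd\ \text{ and }\ -\nabla h(\pi)\in\partial\psi(\pi).
\end{equation}
Indeed $\partial(h+\psi)=\partial h+\partial\psi$, and $\partial h$ is empty
outside $\inter\Dd$~\cite[Theorems 23.8 and 26.1]{Rockafellar}. Since $h$ is
strictly convex on $\inter\Dd$, such a function $h+\psi$ has at most one
minimizer.

\paragraph{Proximal maps.}
We assume that one of the following holds.
\begin{itemize}
\item[(a)] $\phi_1$ and $\phi_2$ are coercive on $\Dd$. By convexity, there are
  then $\varepsilon>0$ and $C$ such that
  $\phi_i\geq 2\varepsilon\norm{\cdot}-C$ on $\Dd$ for $i=1,2$.
\item[(b)] $\Gamma$ is co-finite, that is, $\dom\Gamma^*=\RR^Q$. Then $\Gamma$
  grows superlinearly, because
  $\Gamma\geq r\norm{\cdot}-\max_{\norm{u}\leq r}\Gamma^*(u)$ for every $r>0$.
\end{itemize}
Coercivity is the assumption under which~\cite{Peyre15} defines the proximal
maps. We include~(b) because it covers the entropy with no growth condition on
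$\phi_1,\phi_2$. In both cases, for $w\in\inter\Dd$, the function minimized in
\[
  \Prox_{\phi_i}(w)=\argmin_\pi\ \Breg(\pi|w)+\phi_i(\pi)
\]
is proper, lower-semicontinuous and coercive. Its minimizer therefore exists.
It is unique and lies in $\inter\Dd$ by~\eqref{eq-fermat}, since
$\Breg(\cdot|w)-h$ is affine.

\paragraph{The iterations.}
Set $\pi_0=\xi$ and $v_0=v_{-1}=0$, and for $\ell\geq1$ let
\begin{equation}\label{eq-dykstra}
\begin{aligned}
  w_\ell&=\nabla\Gamma^*\big(\nabla\Gamma(\pi_{\ell-1})+v_{\ell-2}\big),\\
  \pi_\ell&=\Prox_{\phi_\ell}(w_\ell),\\
  v_\ell&=v_{\ell-2}+\nabla\Gamma(\pi_{\ell-1})-\nabla\Gamma(\pi_\ell).
\end{aligned}
\end{equation}
In case (b) these formulas always make sense. In case (a) the convergence
statement, here as in~\cite{Peyre15}, presupposes that they do, that is, that
the argument of $\nabla\Gamma^*$ lies in $\inter\dom\Gamma^*$.\footnote{This is
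not automatic. For $\Gamma=-\log$ on $(0,+\infty)$, $\xi=1$,
$\phi_1=\iota_{\{2\}}$ and $\phi_2=|\cdot|$, the argument at $\ell=4$ is $1/2$,
while $\dom\Gamma^*=(-\infty,0)$.}

\subsection{Convergence Proof}
\label{sec-proof}

\begin{prop}\label{prop-main}
In the setting of Section~\ref{sec-setting}, under
condition~\eqref{eq-qualif}, the function $F$ has a unique minimizer and
$\pi_\ell$ converges to it.
\end{prop}

\begin{proof}
Translate the origin to a point of the set~\eqref{eq-qualif}. Let $V$ be the
linear span of $\dom\phi_1\cup\dom\phi_2$. It contains $\pi_\ell$ for all
$\ell\geq1$.

\medskip\noindent\emph{Step 1: affine minorants.}
By~\eqref{eq-dykstra}, the vector $\nabla h(\pi_\ell)+v_{\ell-1}+v_\ell$ does not
depend on $\ell\geq0$, so it is zero. It follows that
$\nabla h(w_\ell)=-v_{\ell-1}$, and so
$\Breg(\cdot|w_\ell)=h+\dotp{v_{\ell-1}}{\cdot}$ up to a constant.
Now~\eqref{eq-fermat} gives $v_\ell\in\partial\phi_\ell(\pi_\ell)$, that is,
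\[
  A_\ell:=\phi_\ell(\pi_\ell)+\dotp{v_\ell}{\cdot-\pi_\ell}\ \leq\ \phi_\ell
  \qquad(\ell\geq1).
\]
For $\ell\geq2$, the convex function $h+A_{\ell-1}+A_\ell$ has zero gradient at
$\pi_\ell$, and $A_\ell(\pi_\ell)=\phi_\ell(\pi_\ell)$. Hence
\begin{equation}\label{eq-key}
  \mu_\ell:=\min\,(h+A_{\ell-1}+A_\ell)=(h+A_{\ell-1}+\phi_\ell)(\pi_\ell).
\end{equation}
Since $A_{\ell-1}\leq\phi_{\ell+1}$, we have
$\mu_\ell\leq h+A_\ell+\phi_{\ell+1}\leq F$ everywhere. At $\pi_{\ell+1}$ the
middle term equals $\mu_{\ell+1}$. Thus $\mu_\ell$ is nondecreasing, with a
limit $\mu\leq\inf F\leq F(0)<+\infty$.

\medskip\noindent\emph{Step 2: the minorants are bounded on $V$.}
For $\ell\geq2$, Step~1 gives
\[
  A_\ell\leq\phi_\ell
  \qquad\text{and}\qquad
  -A_\ell\leq h+\phi_{\ell+1}-\mu_2 .
\]
Fix the parity of $\ell$, so that the right-hand sides are two fixed functions.
Both are finite at $0$, so $A_\ell(0)$ is bounded. Let
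$\pi\in\dom\phi_1\cup\dom\phi_2$. By the choice of the origin, one of the
right-hand sides is finite at both $t\pi$ and $-t\pi$ for some $t>0$. As
$A_\ell(\pm t\pi)=A_\ell(0)\pm t\dotp{v_\ell}{\pi}$, the sequence
$\dotp{v_\ell}{\pi}$ is bounded. These points $\pi$ span $V$, so $(A_\ell)$ is
bounded in the finite-dimensional space of affine functions on $V$.

\medskip\noindent\emph{Step 3: the iterates are bounded.}
There are $\varepsilon>0$ and constants $C_k$ such that
\[
  h+A_k+\phi_i\geq2\varepsilon\norm{\cdot}-C_k\qquad(k\geq1,\ i=1,2).
\]
In case (a), this is because $h+A_k$ equals $\Breg(\cdot|w_{k+1})\geq0$ up to a
constant. In case (b), it is because $h$ is superlinear and $\phi_i\geq A_i$.
By Step~2 the sequence $(A_\ell)$ is totally bounded. So there is $K$ such that,
for each $\ell\geq2$, some $k\leq K$ satisfies
$|A_{\ell-1}-A_k|\leq\varepsilon(1+\norm{\cdot})$ on $V$. Then~\eqref{eq-key}
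gives
\[
  \mu\geq\mu_\ell\geq\varepsilon\norm{\pi_\ell}-\varepsilon-\max_{k\leq K}C_k .
\]

\medskip\noindent\emph{Step 4: the limit.}
Let $\pi$ be a cluster point of $(\pi_\ell)$. By Steps~2 and~3, there is a
subsequence along which $(\phi_\ell,\phi_{\ell+1})=(\phi_i,\phi_j)$ is fixed and
\[
  \pi_\ell\to\pi,\qquad \pi_{\ell+1}\to\pi',\qquad
  A_\ell\to A\leq\phi_i,\qquad A_{\ell-1}\to B\leq\phi_j,
\]
the last two limits being affine functions on $V$. Let $g=h+A+B$ on $V$, and
$g=+\infty$ elsewhere. Then $g\leq F$, and $g\geq\mu$ by the definition of
$\mu_\ell$. Lower semicontinuity in~\eqref{eq-key}, at the indices $\ell$ and
$\ell+1$, gives the last inequality in each of the chains
\[
  \mu\leq g(\pi)\leq(h+B+\phi_i)(\pi)\leq\mu,
  \qquad
  \mu\leq g(\pi')\leq(h+A+\phi_j)(\pi')\leq\mu .
\]
Equality holds throughout. Therefore $\phi_i(\pi)=A(\pi)$,
$\phi_j(\pi')=B(\pi')$, and both points minimize $g$. As noted
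after~\eqref{eq-fermat}, $g$ has at most one minimizer, because
$0\in V\cap\inter\Dd$. So $\pi=\pi'$ and $F(\pi)=g(\pi)=\mu$, while
$F\geq g>\mu$ at every other point.

Thus $\pi$ is the unique minimizer of $F$. The bounded sequence $(\pi_\ell)$ has
no other cluster point, so it converges to $\pi$.
\end{proof}

\section{Application to Entropic JKO Steps}
\label{sec-jko}

Let $\Sigma_N$ be the probability simplex of $\RR^N$, let $c\in\RR^{N\times N}$
be a cost, and let $\gamma,\tau>0$. Put
$E(\pi)=\sum_{i,j}\pi_{i,j}(\log\pi_{i,j}-1)$ on nonnegative matrices, with
$0\log0=0$, and $E=+\infty$ elsewhere. The regularized transport cost is
\[
  W_\gamma(p,q)=\min\big\{\dotp{c}{\pi}+\gamma E(\pi)\ ;\
  \pi\ones=p,\ \pi^T\ones=q\big\}.
\]
Let $f$ be a proper lower-semicontinuous convex function on $\RR^N$. The
entropic Jordan--Kinderlehrer--Otto (JKO) step from $q\in\Sigma_N$ minimizes
$W_\gamma(\cdot,q)+\tau f$ over $\Sigma_N$. It is computed in~\cite{Peyre15} by
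running~\eqref{eq-dykstra} with
\[
  \Gamma=E,\qquad \xi=(e^{-c_{i,j}/\gamma})_{i,j},\qquad
  \phi_1(\pi)=\iota_{\{q\}}(\pi^T\ones),\qquad
  \phi_2(\pi)=\tfrac{\tau}{\gamma}f(\pi\ones).
\]

\begin{prop}
Suppose that $q$ has positive entries, and that $\ri\dom f$ contains a vector
$r\in\Sigma_N$ with positive entries. Then $\pi_\ell\ones$ converges to the
unique minimizer of $W_\gamma(\cdot,q)+\tau f$ on $\Sigma_N$.
\end{prop}

\begin{proof}
The Legendre function $E$ is co-finite, since $E^*(u)=\sum_{i,j}e^{u_{i,j}}$. The
matrix $rq^T$ is positive and lies in the affine space $\dom\phi_1$. It also lies
in $\ri\dom\phi_2$, because $rq^T\ones=r\in\ri\dom f$. So~\eqref{eq-qualif} holds
and Proposition~\ref{prop-main} applies. Finally,
$\gamma h=\dotp{c}{\cdot}+\gamma E+\gamma\sum_{i,j}\xi_{i,j}$. The minimum of
$\gamma F$ over the matrices with $\pi\ones=p$ is therefore
$W_\gamma(p,q)+\tau f(p)$ plus a constant, which gives the claim.
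\end{proof}

\section*{Discussion and Conclusion}

Each hypothesis of Proposition~\ref{prop-main} has a visible role. Smoothness of
$\Gamma$ gives the identity~\eqref{eq-key}, the qualification condition bounds
the minorants, the growth condition bounds the iterates, and strict convexity
identifies two consecutive limits. Nothing is assumed about second derivatives
of $\Gamma$, or about the behavior of $\Breg$ in its second argument.

The proof is specific to the setting of~\cite{Peyre15}: two functions, finite
dimension and condition~\eqref{eq-qualif}. Several of the works in
Section~\ref{sec-previous} treat more functions or need less qualification. Since
it rests on compactness, the proof gives no rate. It neither uses nor
establishes the convergence of the dual variables $v_{2\ell}$ and $v_{2\ell+1}$.

\end{document}
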